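# A Short Proof of the Basic Properties of Maximal Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal entanglement is a measure of entanglement for finite-dimensional bipartite states, built by Beigi from quantum maximal correlation. He proved that it is faithful, that local operations cannot increase it, and that it takes the same value on all tensor powers of a state. This paper proves these properties briefly from the definitions. The simplification is in faithfulness: maximal correlation bounds every matrix entry of the difference between a state and the product of its marginals, so maximal entanglement bounds the distance to the separable states. A variant of this estimate gives the exact maximal entanglement of a two-qubit Bell state mixed with white noise.

## I. Maximal correlation

Alice and Bob hold many independent samples of a pair of random variables with distribution $p_{AB}$. Without communicating, they would like to produce a single pair with some other distribution. To rule this out for every number of samples, one needs a quantity that grows neither under local processing nor with the number of samples.

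Maximal correlation, which goes back to Hirschfeld [1], Gebelein [2] and Rényi [3], is such a quantity, as Witsenhausen showed [4]. It is the least $\mu\ge 0$ such that
$$|\mathrm{Cov}(f(A),g(B))|\le \mu\,\sqrt{\mathrm{Var}f(A)\,\mathrm{Var}\,g(B)}$$
for all functions $f,g$. Taking indicator functions gives
$$|p(a,b)-p(a)p(b)|\le \mu/4, \tag{1}$$
a standard inequality in the theory of mixing (see [5]). For example, two uniform bits that differ with probability $\epsilon\le 1/2$ have $\mu=1-2\epsilon$, and (1) is then an equality.

Beigi extended maximal correlation to quantum states in [6], and used it in [7] to define *maximal entanglement*. The main result of [7] (Theorems 4–6 there) is that, on finite-dimensional registers, this measure is monotone under local operations, tensorizes, and is faithful, meaning that it vanishes exactly on separable states.

The first two properties are inherited from maximal correlation, and the work lies in the third. The proof in [7], the only earlier one we know of, takes a sequence of nearly optimal decompositions, bounds their lengths, and extracts a limiting decomposition. It then applies a semicontinuity lemma for maximal correlation to each term, followed by the characterization in [6] of states with zero maximal correlation.

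Here we replace that argument by a quantum form of (1), averaged over a single decomposition. The only topological input is the textbook fact that the separable states form a closed set. For the other two properties we keep the ideas of [6], [7] and give full proofs, so that no result of those papers is assumed. We also compute the maximal entanglement of noisy two-qubit Bell states, which was bounded above and below in [7, Theorem 8].

## II. Maximal correlation for quantum states

All registers are finite-dimensional. A bipartite state $\tau=\tau_{AB}$ has marginals $\tau_A,\tau_B$. For an operator $X$ on $A$ we use the seminorm
$$\|X\|_{\tau_A}=\mathrm{tr}(\tau_AXX^\dagger)^{1/2},$$
and we call $X$ *centered* if $\mathrm{tr}(\tau_AX)=0$. The same notation applies to $B$. The maximal correlation of $\tau$ is
$$\mu(\tau)=\sup\big\{|\mathrm{tr}(\tau\,X\otimes Y^\dagger)| : X,Y\text{ centered},\ \|X\|_{\tau_A}\le1,\ \|Y\|_{\tau_B}\le1\big\}. \tag{2}$$
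By scaling, this agrees with the definition in [6], [7], where the seminorms equal $1$. As there, $X$ and $Y$ range over all operators. (Restricting them to be hermitian can change the value [8, Section II].)

The Cauchy–Schwarz inequality for $\tau^{1/2}(X\otimes I)$ and $\tau^{1/2}(I\otimes Y)$ gives
$$|\mathrm{tr}(\tau\,X\otimes Y^\dagger)|\le\|X\|_{\tau_A}\|Y\|_{\tau_B}, \tag{3}$$
so $\mu(\tau)\le1$. It is clear from (2) that product states have $\mu=0$.

Fix orthonormal bases of $A$ and $B$, and let $\|Z\|_{\max}$ be the largest modulus of an entry of $Z$ in the product basis. The next lemma is the quantum form of (1), and it is the key to faithfulness.

**Lemma 1.** *Let $\Delta=\tau-\tau_A\otimes\tau_B$. For all operators $X,Y$,*
$$|\mathrm{tr}(\Delta\,X\otimes Y^\dagger)|\le\mu(\tau)\,\|X\|_{\tau_A}\|Y\|_{\tau_B}. \tag{4}$$
*In particular, $\|\tau-\tau_A\otimes\tau_B\|_{\max}\le\mu(\tau)$.*

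**Proof.** For centered $X,Y$, inequality (4) is (2) rescaled. In general, replace $X$ by $X-\mathrm{tr}(\tau_AX)I$, and likewise $Y$. The left side is unchanged because both partial traces of $\Delta$ vanish. The right side does not grow, because $\|X\|_{\tau_A}^2$ drops by $|\mathrm{tr}(\tau_AX)|^2$, and likewise for $Y$. This proves (4).

The entry $\langle ab|\Delta|a'b'\rangle$ is obtained from $X=|a'\rangle\langle a|$ and $Y=|b\rangle\langle b'|$, whose seminorms are at most $1$. $\square$

The following theorem is Beigi's. The proof of (a) is the usual singular value argument [4], [6], [9], written in bases adapted to the marginals as in [8]. The proof of (b) follows [6].

**Theorem 1** [6]. *For all bipartite states $\tau_{AB}$ and $\xi_{A'B'}$:*

(a) *$\mu(\tau\otimes\xi)=\max\{\mu(\tau),\mu(\xi)\}$, for the bipartition $AA':BB'$.*

(b) *$\mu\big((\Phi\otimes\Psi)(\tau)\big)\le\mu(\tau)$ for all completely positive trace-preserving maps $\Phi$ on $A$ and $\Psi$ on $B$.*

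**Proof.** (a) By (3) we may work modulo operators of seminorm zero. The local operators then form inner product spaces in which $I$ is a unit vector and "centered" means "orthogonal to $I$". In orthonormal bases $X_0=I,X_1,\dots$ and $Y_0=I,Y_1,\dots$ we therefore have
$$\big[\mathrm{tr}(\tau\,X_i\otimes Y_j^\dagger)\big]_{i,j}=1\oplus C_\tau,\qquad \mu(\tau)=\|C_\tau\|, \tag{5}$$
where $\|\cdot\|$ is the operator norm. Tensor products of such bases for $\tau$ and $\xi$ are such bases for $\tau\otimes\xi$, and in them
$$C_{\tau\otimes\xi}=C_\tau\oplus C_\xi\oplus(C_\tau\otimes C_\xi).$$
Since $\|C_\tau\|,\|C_\xi\|\le1$, this matrix has norm $\max\{\|C_\tau\|,\|C_\xi\|\}$.

(b) Write the adjoint map as $\Phi^*(X)=V^\dagger(X\otimes I)V$ with $V$ an isometry. From $VV^\dagger\le I$ we get $\Phi^*(X)\Phi^*(X)^\dagger\le\Phi^*(XX^\dagger)$, and so $\|\Phi^*(X)\|_{\tau_A}\le\|X\|_{\Phi(\tau_A)}$. The same holds for $\Psi$. Hence if $(X,Y)$ is feasible in (2) for $(\Phi\otimes\Psi)(\tau)$, then $(\Phi^*(X),\Psi^*(Y))$ is feasible for $\tau$, with the same objective value. $\square$

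The last lemma of this section is used only for the example in Theorem 5, and plays no part in the main result. Let $|\psi\rangle=(|00\rangle+|11\rangle)/\sqrt2$, and write $F(\sigma)=\langle\psi|\sigma|\psi\rangle$.

**Lemma 2.** *For $0\le t\le1$, the maximum of $F(\sigma)$ over two-qubit states with $\mu(\sigma)\le t$ is*
$$f(t)=\begin{cases}\dfrac12+\dfrac{t^2}{4(1-t)},& t\le 1/2,\\[2mm] \dfrac{1+3t}{4},& t\ge1/2.\end{cases}$$

**Proof.** Note that $f(t)$ is the maximum over $s\in[0,1]$ of the quadratic
$$g(s)=\tfrac12\big[(1-t)(1-s^2/2)+t(1+s)\big].$$

Suppose $\mu(\sigma)\le t$. In the bases of (5), the operator $K=\sigma-(1-t)\sigma_A\otimes\sigma_B$ has matrix $t\oplus C_\sigma$, whose norm is $t$. Thus
$$|\mathrm{tr}(K\,X\otimes Y^\dagger)|\le t\,\|X\|_{\sigma_A}\|Y\|_{\sigma_B}. \tag{6}$$
Take spectral decompositions $\sigma_A=\sum_ia_i|u_i\rangle\langle u_i|$ and $\sigma_B=\sum_jb_j|\bar v_j\rangle\langle\bar v_j|$, where the bar denotes complex conjugation. Since $\sqrt2|\psi\rangle=\sum_i|u_i\bar u_i\rangle=\sum_j|v_j\bar v_j\rangle$, we have
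$$2|\psi\rangle\langle\psi|=\sum_{i,j}X_{ij}\otimes Y_{ij}^\dagger,\qquad X_{ij}=|u_i\rangle\langle v_j|,\quad Y_{ij}=|\bar v_j\rangle\langle\bar u_i|.$$
These operators have seminorms $\sqrt{a_i}$ and $\sqrt{b_j}$. Summing (6) over $i,j$ gives
$$2F(\sigma)\le(1-t)\,\mathrm{tr}(\sigma_A\sigma_B^T)+t\,\big(\mathrm{tr}\sqrt{\sigma_A}\big)\big(\mathrm{tr}\sqrt{\sigma_B}\big).$$
Put $s_A=2\sqrt{a_0a_1}\in[0,1]$, so that $\mathrm{tr}\,\sigma_A^2=1-s_A^2/2$ and $(\mathrm{tr}\sqrt{\sigma_A})^2=1+s_A$. Define $s_B$ likewise. Applying $\langle x,y\rangle\le\frac12(\langle x,x\rangle+\langle y,y\rangle)$ to each of the two terms yields
$$2F(\sigma)\le g(s_A)+g(s_B)\le 2f(t).$$

For equality, let $\phi$ be the state with vector $\sqrt{a_0}|00\rangle+\sqrt{a_1}|11\rangle$, chosen so that $s=2\sqrt{a_0a_1}$ maximizes $g$. Put $\sigma=t\phi+(1-t)\phi_A\otimes\phi_B$. Then $F(\sigma)=g(s)=f(t)$. Since $\sigma$ has the same marginals as $\phi$, (2) gives $\mu(\sigma)=t\mu(\phi)\le t$. $\square$

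## III. Maximal entanglement

The maximal entanglement of a bipartite state $\rho$ is defined in [7] as
$$\mu_{\rm ent}(\rho)=\inf\ \max_i\mu(\tau^{(i)}),$$
where the infimum runs over all ways of writing $\rho=\sum_ip_i\tau^{(i)}$ as a convex combination of states. Theorems 2–4 below make up the main result of [7]. The first two are deduced from Theorem 1 as in that paper.

**Theorem 2** [7]. *If $\Phi$ and $\Psi$ are completely positive trace-preserving maps on $A$ and $B$, then $\mu_{\rm ent}\big((\Phi\otimes\Psi)(\rho)\big)\le\mu_{\rm ent}(\rho)$.*

**Proof.** Applying $\Phi\otimes\Psi$ to each term of a decomposition of $\rho$ gives a decomposition of its image. By Theorem 1(b), the maximal correlation of each term does not increase. $\square$

**Theorem 3** [7]. *For all bipartite states, $\mu_{\rm ent}(\rho_{AB}\otimes\sigma_{A'B'})=\max\{\mu_{\rm ent}(\rho_{AB}),\mu_{\rm ent}(\sigma_{A'B'})\}$.*

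**Proof.** Discarding either factor is a local operation, so Theorem 2 gives "$\ge$". Decompositions of $\rho$ and $\sigma$ with terms $\tau^{(i)}$ and $\xi^{(j)}$ yield a decomposition of $\rho\otimes\sigma$ with terms $\tau^{(i)}\otimes\xi^{(j)}$, so Theorem 1(a) gives "$\le$". $\square$

Recall that the convex hull of a compact set $S\subset\mathbb R^n$ is compact: by Carathéodory's theorem it is a continuous image of the product of a simplex and $S^{n+1}$. In particular, the set $\mathrm{Sep}$ of separable states, which is the convex hull of the product states, is compact.

**Theorem 4.** *Every bipartite state $\rho$ satisfies*
$$\mu_{\rm ent}(\rho)\ \ge\ \min_{\sigma\in\mathrm{Sep}}\|\rho-\sigma\|_{\max}. \tag{7}$$
*Moreover, $\mu_{\rm ent}(\rho)=0$ if and only if $\rho$ is separable.*

**Proof.** Given $\rho=\sum_ip_i\tau^{(i)}$, the state $\sigma=\sum_ip_i\,\tau^{(i)}_A\otimes\tau^{(i)}_B$ is separable, and by Lemma 1
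$$\|\rho-\sigma\|_{\max}\le\sum_ip_i\big\|\tau^{(i)}-\tau_A^{(i)}\otimes\tau_B^{(i)}\big\|_{\max}\le\max_i\mu(\tau^{(i)}).$$
This proves (7), so $\mu_{\rm ent}(\rho)=0$ forces $\rho\in\mathrm{Sep}$. Conversely, a separable state is a mixture of product states, and these have $\mu=0$. $\square$

This completes the proof of the main result. We turn to the two-qubit states
$$\rho^{(\epsilon)}=(1-\epsilon)|\psi\rangle\langle\psi|+\epsilon I/4,\qquad 0\le\epsilon\le1.$$
Beigi [7, Theorem 8] showed that $\mu_{\rm ent}(\rho^{(\epsilon)})$ equals
$$\lambda(\epsilon)=\min\{\mu(\sigma): \sigma\text{ a two-qubit state},\ F(\sigma)\ge1-3\epsilon/4\}.$$
He also showed that $\lambda(\epsilon)$ vanishes for $\epsilon\ge2/3$ and otherwise lies between $1-3\epsilon/2$ and $1-\epsilon$. His averaging argument, combined with Lemma 2, gives the exact value.

**Theorem 5.** *With $c=2-3\epsilon$,*
$$\mu_{\rm ent}(\rho^{(\epsilon)})=\lambda(\epsilon)=\begin{cases}1-\epsilon,&0\le\epsilon\le1/2,\\ \frac12\big(\sqrt{c^2+4c}-c\big),&1/2\le\epsilon\le2/3,\\ 0,&2/3\le\epsilon\le1.\end{cases}$$

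**Proof.** Call the right side $t$, and put $F_0=F(\rho^{(\epsilon)})=1-3\epsilon/4$. We claim that:

1. every two-qubit state with $F\ge F_0$ has $\mu\ge t$;
2. some two-qubit state $\sigma$ has $F(\sigma)=F_0$ and $\mu(\sigma)\le t$.

For $\epsilon\le2/3$ we have $f(t)=F_0$, and both claims follow from Lemma 2 because $f$ is strictly increasing. For $\epsilon>2/3$ the first claim is trivial. For the second, take a product state $|0\rangle|w\rangle$ with $|\langle0|w\rangle|^2=2F_0$.

The claims give $\lambda(\epsilon)=t$. Every decomposition of $\rho^{(\epsilon)}$ has a term with $F\ge F_0$, so $\mu_{\rm ent}(\rho^{(\epsilon)})\ge t$.

For the reverse inequality, take $\sigma$ from the second claim. By the twirling formula [10], the Haar average of $(U\otimes\bar U)\sigma(U\otimes\bar U)^\dagger$ over qubit unitaries $U$ is
$$F(\sigma)|\psi\rangle\langle\psi|+\tfrac13\big(1-F(\sigma)\big)\big(I-|\psi\rangle\langle\psi|\big)=\rho^{(\epsilon)}.$$
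The states being averaged form a compact set, so their convex hull is closed and contains $\rho^{(\epsilon)}$. Each of them has $\mu\le t$ by Theorem 1(b). Hence $\mu_{\rm ent}(\rho^{(\epsilon)})\le t$. $\square$

The bounds of [7] follow from $(1+3t)/4\le f(t)\le(1+t)/2$. The upper bound $1-\epsilon$ is attained for $\epsilon\le1/2$ and is strict for $1/2<\epsilon<2/3$.

## IV. Concluding remarks

Faithfulness of maximal entanglement follows from testing the definition of maximal correlation on matrix units and replacing each term of a decomposition by the product of its marginals. This replacement is a familiar device. With Pinsker's inequality in place of Lemma 1, it shows that a state with small mutual information conditioned on a classical register is nearly separable. See [11] for the much harder case of a quantum register.

The entrywise norm was chosen for brevity, and (7) also holds in operator norm. Indeed, for a unit vector with Schmidt decomposition $|v\rangle=\sum_is_i|e_i\rangle|f_i\rangle$, inequality (4) and Cauchy–Schwarz give
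$$|\langle v|\Delta|v\rangle|\le\mu(\tau)\sum_{i,j}s_is_j\sqrt{\langle e_i|\tau_A|e_i\rangle\,\langle f_j|\tau_B|f_j\rangle}\le\mu(\tau).$$
As $\Delta$ is hermitian, $\|\Delta\|\le\mu(\tau)$, and the proof of Theorem 4 applies unchanged.
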